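# How Many Bits Do Message-Passing GNNs Need to Match the Weisfeiler-Lehman Test?

Claude

*Autonomous unpublished manuscript*

## Abstract

The most economical known message-passing graph neural networks (MPGNNs) that match the Weisfeiler-Lehman (WL) test on $n$-node graphs send $\Theta(\log n)$ bits per edge for each step of the test. This is optimal for reproducing one step. We show that it is far from optimal for attaining the distinguishing power of the test, and we determine the true cost. For a depth-$T$ MPGNN to distinguish, with probability $1-p_f$, any given pair of graphs that $T$ steps distinguish, messages of

$$\Theta\big(\min\{T\log\log n+\log(1/p_f),\ \log n\}\big)$$

bits are necessary and sufficient. This holds for $2\le T\le n^{1-\Omega(1)}$ and $1/n\le p_f\le 1/3$. At constant depth and error it is an exponential improvement: polylogarithmically many colors suffice, although almost every node may then suffer a hash collision. The term $T\log\log n$ remains necessary when the parameters are chosen after seeing the graphs.

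The logarithmic cost can also be avoided for arbitrarily many steps and for all node pairs at once. With high probability, $O(T\sqrt{\log n\log\log n}+\log n)$ bits per edge separate every pair of nodes that $T$ steps separate. In contrast, recovering exactly the partition after $T$ steps requires $\Omega(T\log n)$ bits. Finally, sum aggregation is exponentially more expensive than general aggregation: with width $w$, precision $p$ and depth $O(T)$, it needs $w^2p=\Omega(\log n)$.

## 1 Introduction

The basic theorem on the expressive power of MPGNNs, due to Xu et al. [21] and Morris et al. [18], says that $T$ layers can distinguish exactly the graphs that $T$ steps of the WL test distinguish. The theorem does not say how large the network must be, and Grohe [12] singled out this question for attention. Feature vectors of very small dimension suffice if numerical precision is unrestricted [3, 5, 14]. Recurrent networks with finite-precision weights suffice at a polynomial overhead in time and space [20].

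When bits are counted, the best bounds are logarithmic. Aamand et al. [1] simulate each step with $O(\log n)$-bit messages and prove a matching lower bound for one step. Cui, Guo, Wei and Su [7] analyze one step in detail. They show that deterministic relabeling can require global communication, and that randomized relabeling takes one layer once about $n^2/p_f$ colors are available. Repeating either randomized construction matches $T$ steps with $O(T\log n)$ bits per edge.

These works require distinct WL-types to receive distinct colors at every step. The expressivity theorem asks for less, namely that two graphs look different at the end. One can hope to gain from this difference, because two unequal histograms usually remain unequal when their colors are hashed into a few buckets. The difficulty is that refinement is iterated. A collision at one step merges types at the next, and the merged types may cancel the very difference that the test would have found. We determine how much protection against such cancellations is needed.

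We consider three tasks, from weakest to strongest. A network *matches* $T$ steps if it distinguishes the graphs that they distinguish. It *dominates* $T$ steps if it simultaneously separates all node pairs that they separate. It *simulates* $T$ steps if it recovers exactly their partition. Following [7], parameters are *oblivious* if their distribution is fixed in advance, and *instance-dependent* if they may be chosen for the input.

Table 1 lists the results. Color refinement with a random hash into $(\log n)^{O(T)}$ colors matches $T$ steps (Theorem 3.1). The resulting message size is optimal up to a constant factor until it reaches $\log n$ (Theorems 3.2 and 4.1). For longer runs, a few additional layers allow domination with sublogarithmic messages (Theorem 3.3), while simulation admits no such saving (Theorem 3.4). Additional layers never reduce the cost below $\Omega(\log\log n)$ bits per step (Theorem 4.2), or below $\Omega(\sqrt{\log n})$ under sum aggregation (Theorem 4.3).

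**Table 1.** Bounds for $T$ steps. The depth is $d$, the message size is $B=wp$, and the failure probability is $p_f$. Parameter ranges are given in the theorems.

| Setting | Task and assumptions | Result |
|---|---|---|
| Oblivious, earlier work | Simulation, $d=T$ | $B=O(\log n)$ [1, 7] |
| Oblivious | Matching, $d=T$ | $B=\Theta(\min\{T\log\log n+\log\frac1{p_f},\log n\})$ (Thm. 3.2) |
| Oblivious | Domination, $p_f=1/\mathrm{poly}(n)$ | $d=T+O\big(\frac{T\log n\log\log n}{B^2}+\frac{\log n}{B}\big)$ (Thm. 3.3) |
| Oblivious | Simulation, any depth | $dB=\Theta(T\log n)$ (Thm. 3.4) |
| Instance-dependent | Matching, $d=T$ | $B=\Theta(\min\{T\log\log n,\log n\})$ (Thm. 4.1) |
| Instance-dependent | Matching, any depth | $d=T+\Omega\big(\frac{T\log\log n}{B}\big)$ (Thm. 4.2) |
| Instance-dependent | Matching, sum aggregation | $d=\Omega\big(T\sqrt{\log n/(w^2p)}\big)$ (Thm. 4.3) |

Several ingredients have earlier sources. Our ordering lemma is a variant of the halving argument for teaching sets [9]. Bounds of the form $(\log n)^T$ for nested objects also occur in the support theorem of Dawar, Richerby and Rossman [8], which concerns symmetry rather than hashing. Our hard instances use the gadgets of Cai, Fürer and Immerman [6] as AND gates, as in [4, 11, 19]. The bound for sums uses a counting construction of the kind known in discrete tomography [2], and Theorem 3.4 uses the augmented-indexing argument [13, 17].

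Two other lines of work count bits for different purposes. Loukas [16] bounds the communication needed for nodes to output the isomorphism class of the graph. Nerem et al. [19] study small palettes of independent random node features. Our randomness is shared by all nodes, so every sampled network is permutation-equivariant.

## 2 Preliminaries and Problem Setup

### 2.1 Notation

Graphs are finite, simple and undirected. Logarithms have base 2, $[C]=\{1,\dots,C\}$, and $\{\!\{\cdot\}\!\}$ denotes a multiset. A coloring $\chi'$ *refines* $\chi$ if $\chi'(u)=\chi'(v)$ implies $\chi(u)=\chi(v)$. A partition of the nodes is *equitable* if any two nodes in one part have equally many neighbors in each part.

We fix an arbitrary constant $\gamma\in(0,1)$. In statements involving $\gamma$, the integer $n$ is sufficiently large, and hidden constants may depend on $\gamma$.

### 2.2 Message-Passing Graph Neural Networks

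We use the anonymous model of [7, 10]. All nodes start in the same state, and layer $t+1$ computes

$$\mathbf s_v^{(t+1)}=\mathrm{UPD}^{(t)}\Big(\mathbf s_v^{(t)},\ \{\!\{\mathrm{MSG}^{(t)}(\mathbf s_u^{(t)}):u\in N(v)\}\!\}\Big).$$

We call $\mathbf s_v^{(t)}$ the state at *time* $t$. The **depth** $d$ is the number of layers. A message has $w$ coordinates of $p$ bits each, so the **bandwidth** is $B=wp\ge1$. As in [7], states and local functions are unrestricted.

In a **sum-MPGNN**, messages lie in $\{0,\dots,2^p-1\}^w$, and the update sees only their number and their exact sum. This covers sum and mean aggregation of fixed-point vectors. The *aggregate* of a collection of messages means this pair for a sum-MPGNN, and the multiset itself otherwise.

### 2.3 Weisfeiler-Lehman Test

One step sends a coloring $\chi$ to the coloring by WL-types,

$$\mathrm{WL}(\chi)(v)=\big(\chi(v),\{\!\{\chi(u):u\in N(v)\}\!\}\big).$$

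We write $\chi^{(t)}$ for the result of $t$ steps from a constant coloring. These colors are comparable across graphs. We use three standard facts [15, 18, 21].

- **(F1)** If $\chi'$ refines $\chi$, then $\mathrm{WL}(\chi')$ refines $\mathrm{WL}(\chi)$. On a graph with at most $n$ nodes, $\chi^{(n)}$ refines every $\chi^{(t)}$.
- **(F2)** For fixed network parameters, the state of $v$ at time $t$ is a function of $\chi^{(t)}(v)$.
- **(F3)** Two nodes of trees have the same color $\chi^{(t)}$ if and only if their radius-$t$ balls are isomorphic as rooted trees.

### 2.4 Problem Setup: Matching, Dominating and Simulating $T$ Steps

A **$T$-pair** consists of two graphs, each with at most $n$ nodes, whose multisets of $\chi^{(T)}$-colors differ. A network *distinguishes* two graphs if their multisets of final states differ.

An **oblivious** MPGNN draws its parameters from a distribution that may depend on $n$, $T$ and $p_f$, but not on the input. As in [7], it must succeed with probability at least $1-p_f$ on each fixed input. There are three notions of success.

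- **Matching $T$ steps.** The input is a $T$-pair, and the sampled network distinguishes it.
- **Dominating $T$ steps.** The input has at most $n$ nodes, and the final states refine $\chi^{(T)}$.
- **Simulating $T$ steps.** The input has at most $n$ nodes, and the final states induce the same partition as $\chi^{(T)}$.

Simulation implies domination, and domination on the disjoint union of two graphs implies matching. In the **instance-dependent** setting, the parameters may be chosen separately for each input. Lower bounds in that setting apply to oblivious networks for every $p_f<1$.

## 3 Oblivious Results

### 3.1 The Optimal Bandwidth at Depth $T$

Let $h_0,h_1,\dots$ be independent, uniformly random functions with values in $[C]$. *Hashed refinement with $C$ colors* computes

$$\psi_0=h_0\circ\chi^{(0)},\qquad \psi_t=h_t\circ\mathrm{WL}(\psi_{t-1}).$$

This is an oblivious MPGNN whose states and messages are single colors. Avoiding all collisions would require $C=\Omega(n^2)$. Our first theorem shows that there is no need to avoid them.

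**Theorem 3.1.** *Let $n\ge2$, $T\ge1$, $p_f\in(0,1)$ and $C\ge 2(\log 2n)^{2T}/p_f$. Then $T$ layers of hashed refinement with $C$ colors match $T$ steps with failure probability at most $p_f$. In particular, bandwidth*

$$B\le 2T\log\log(2n)+\log(1/p_f)+2$$

*suffices. The same holds for graphs with arbitrary initial colors.*

Appendix A contains the proof. Its main step produces a small certificate. For any ordering of the current colors, there are at most $(\log 2n)^T$ colors such that keeping each of them apart from all later colors preserves the difference between the graphs. We use this twice. The first certificate allows all colors outside it to be hashed arbitrarily. The second identifies the few buckets that the remaining colors must avoid.

Each $h_t$ is evaluated on at most $2n$ types. It can therefore be drawn from a $2n$-wise independent family, which gives a polynomial-time construction. The bound is optimal in all three parameters.

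**Theorem 3.2.** *Let $2\le T\le n^{1-\gamma}$ and $1/n\le p_f\le1/3$. The least bandwidth of an oblivious depth-$T$ MPGNN that matches $T$ steps with failure probability at most $p_f$ is*

$$\Theta\big(\min\{T\log\log n+\log(1/p_f),\ \log n\}\big).$$

The proof, in Appendix E, combines Theorem 3.1 with the hard instances of Section 4. At constant error, logarithmic messages thus become necessary exactly when $T$ reaches the order of $\log n/\log\log n$.

### 3.2 Many Steps and All Node Pairs

Theorem 3.2 offers no saving for long runs or for polynomially small error. Both restrictions come from insisting on exactly $T$ layers.

**Theorem 3.3.** *Let $n$ be sufficiently large, $T\ge1$, $p_f\in(0,1)$ and $8\log\log n\le B\le\log n$. There is an oblivious MPGNN of bandwidth $B$ that dominates $T$ steps with failure probability at most $p_f$ and has depth*

$$d\le T+O\left(\Big(1+\frac{T\log\log n}{B}\Big)\frac{\log(n/p_f)}{B}\right).$$

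In this network, every node remembers what it has received and sends a fresh hash of that history. The analysis, in Appendix B, follows the number of exact WL steps still needed to separate a given pair. This number never increases. While it is small, each layer decreases it with high probability, so one batch of extra layers repairs the failures of many steps.

Take $p_f=1/\mathrm{poly}(n)$. For $B=\Theta(\sqrt{\log n\log\log n})$, the total communication per edge is

$$dB=O\big(T\sqrt{\log n\log\log n}+\log n\big).$$

For any asymptotically larger $B$, the depth is $(1+o(1))T+o(\sqrt{\log n})$. If the test has stabilized after $T$ steps, then by (F2) the network outputs exactly the stable partition.

Before stabilization, the network may also separate nodes that only later steps would separate. This freedom is essential.

**Theorem 3.4.** *Let $2\le T\le n^{1-\gamma}$. Every oblivious MPGNN that simulates $T$ steps with failure probability at most $1/3$ on trees with at most $n$ nodes satisfies $dB=\Omega(T\log n)$.*

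Hence repeating the one-step constructions of [1, 7] is optimal for simulation. The proof, in Appendix C, sends a string through a single edge to nodes that must label its different prefixes.

## 4 Instance-Dependent Results

We now let the parameters depend on the two graphs. All hard instances in this section are connected and unattributed.

### 4.1 General Aggregation

**Theorem 4.1.** *Let $2\le T\le n^{1-\gamma}$. There is a $T$-pair such that every depth-$T$ MPGNN that distinguishes it has bandwidth $\Omega(\min\{T\log\log n,\log n\})$.*

Together with Theorem 3.2, this shows that knowing the graphs saves only a constant factor over random hashing with constant error. For large $T$, Theorem 4.1 follows from a bound that holds at every depth.

**Theorem 4.2.** *There is a constant $c>0$ with the following property. Let $100\le T\le n^{1-\gamma}$ and $1\le B\le c\min\{T\log\log n,\log n\}$. Then there is a $T$-pair such that every MPGNN of bandwidth $B$ that distinguishes it has depth*

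$$d\ge T+c\,\frac{T\log\log n}{B}.$$

Appendices D and E prove these theorems. The hard graphs pass a signal through a chain of stages. Each stage copies the signal and releases it only after all copies have sent pairwise different message sequences. Short messages make this take additional layers, and the delays of the stages add up.

### 4.2 Sum Aggregation

With unrestricted messages, sums are as expressive as arbitrary aggregation [21]. With bounded messages they are not.

**Theorem 4.3.** *There is a constant $c>0$ with the following property. Let $8\le T\le n^{1-\gamma}$ and $w^2p\le c\log n$. Then there is a $T$-pair such that every sum-MPGNN of width $w$ and precision $p$ that distinguishes it has depth*

$$d=\Omega\left(T\sqrt{\frac{\log n}{w^2p}}\right).$$

The proof, in Appendix D, uses a stage built from two point sets that have the same image under every small integer matrix.

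Depth $O(T)$ therefore forces $w^2p=\Omega(\log n)$, and so $B=\Omega(\sqrt{\log n})$. For constant $T$, this is exponentially larger than the bandwidth in Theorem 3.1. Every MPGNN with one-bit messages is a sum-MPGNN, so such networks need $\Omega(\sqrt{\log n})$ layers per step.

## 5 Discussion and Limitations

The standard proofs that MPGNNs match the WL test make every layer injective. Our results show that this requirement accounts for almost all of the message size at small depth. They also show that the product $wp$ does not by itself determine expressive power, since the aggregation rule can change the required product exponentially. The upper bound extends to higher-order tests: $2(k\log(2n^k))^{2T}/p_f$ colors suffice to match $T$ steps of folklore $k$-WL (Appendix A.3).

Three questions remain open.

1. When extra layers are allowed and $T$ is large, we place the cost per step between $\Omega(\log\log n)$ and $O(\sqrt{\log n\log\log n})$ bits. We do not close this gap.
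2. We do not know whether Theorem 4.3 is tight for growing width.
3. Our upper bounds count communication, as in [7]. We do not implement the hash functions by ReLU networks of polylogarithmic size, as Aamand et al. [1] do for logarithmic messages.

## Appendix A: Certificates for Refinement and Proof of Theorem 3.1

### A.1 Certificates

Fix a graph with at most $N$ nodes, where $N\ge4$, and put $K=\lfloor\log N\rfloor$. Fix a weight function $z:V\to\mathbb Z$. A coloring **detects** $z$ if some color class has nonzero total weight. Every refinement of such a coloring also detects $z$.

If $z$ is $+1$ at $u$, $-1$ at $v$ and zero elsewhere, detection means separating $u$ from $v$. On a disjoint union $G\sqcup H$, with $z=+1$ on $G$ and $z=-1$ on $H$, it means distinguishing the two graphs.

Let $A$ be a finite linearly ordered set. A map $\phi$ on $A$ **protects** $a\in A$ if $\phi(b)\ne\phi(a)$ for all $b>a$. For a function $y$ from $A$ to an abelian group, define $(\phi_*y)(c)=\sum_{a:\phi(a)=c}y(a)$. We use the following observation.

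$(\ast)$ If $a$ is the least element with $y(a)\ne0$ and $\phi$ protects $a$, then $(\phi_*y)(\phi(a))=y(a)\ne0$.

Indeed, every other element mapped to $\phi(a)$ precedes $a$ and contributes zero.

For distinct functions $y,y'$ on $A$, let $\delta(y,y')$ be the least element at which they differ.

**Lemma A.1 (Ordering).** *Every nonempty finite set $Y$ of functions on $A$ has a linear order such that, for each $y\in Y$, the set $\Delta(y)=\{\delta(y,y'):y'>y\}$ has at most $\log|Y|$ elements.*

*Proof.* We induct on $|Y|$, and the case $|Y|=1$ is trivial. Let $a$ be the least element on which the functions in $Y$ do not all agree. Group the functions by their value at $a$. Order each group inductively, and concatenate the groups with a largest group last.

Functions in different groups first differ at $a$. For $y$ in the last group, $\Delta(y)$ is the same as within that group. Every other group has at most $|Y|/2$ members, so each of its members has $|\Delta(y)|\le1+\log(|Y|/2)=\log|Y|$. ∎

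**Lemma A.2 (Certificate).** *Suppose that $\mathrm{WL}^\ell(\chi)$ detects $z$. Let $A$ be the set of colors used by $\chi$, in any linear order. Then there is a set $I\subseteq A$ with $|I|\le K^\ell$ such that $\mathrm{WL}^\ell(\phi\circ\chi)$ detects $z$ whenever $\phi$ protects every element of $I$.*

*Proof.* We induct on $\ell$. For $\ell=0$, let $I$ consist of the least color of nonzero total weight, and apply $(\ast)$.

Let $\ell\ge1$, and let $Y$ be the set of colors used by $\chi'=\mathrm{WL}(\chi)$. Identify a type $(c,\mathcal M)\in Y$ with the function

$$y:A\to\mathbb Z^2,\qquad y(a)=\big(\mathbf 1[c=a],\ \text{multiplicity of }a\text{ in }\mathcal M\big).$$

Under this identification, $\mathrm{WL}(\phi\circ\chi)=\phi_*\circ\chi'$ for every map $\phi$.

Order $Y$ by Lemma A.1. Since $|Y|\le N$, each set $\Delta(y)$ has at most $K$ elements. The induction hypothesis, applied to $\chi'$ with this order, gives a certificate $I'\subseteq Y$ of size at most $K^{\ell-1}$. Put $I=\bigcup_{y\in I'}\Delta(y)$, so that $|I|\le K^\ell$.

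Suppose that $\phi$ protects every element of $I$. If $y\in I'$ and $y'>y$, then $\phi$ protects $\delta(y,y')$. Applying $(\ast)$ to $y-y'$ gives $\phi_*y\ne\phi_*y'$. Thus $\phi_*$, as a map on $Y$, protects every element of $I'$. It follows that $\mathrm{WL}^{\ell-1}(\phi_*\circ\chi')=\mathrm{WL}^\ell(\phi\circ\chi)$ detects $z$. ∎

A random hash into few buckets will usually not protect $I$, because there are too many later colors. The next lemma overcomes this by using the freedom to choose the order.

**Lemma A.3 (Hashing).** *Suppose that $\mathrm{WL}^\ell(\chi)$ detects $z$, and let $h$ be a uniformly random map from the colors of $\chi$ to $[C]$. Then*

$$\Pr\big[\mathrm{WL}^\ell(h\circ\chi)\text{ does not detect }z\big]\le\frac{3K^{2\ell}}{2C}.$$

*Proof.* Rename the colors of $\chi$ so that none lies in $[C]$. Take a certificate $I$ for an arbitrary order, and condition on all values of $h$ outside $I$.

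Define $\phi_1(a)=a$ for $a\in I$ and $\phi_1(a)=h(a)$ otherwise. This map protects every element of $I$. Hence $\mathrm{WL}^\ell(\chi_1)$ detects $z$, where $\chi_1=\phi_1\circ\chi$.

Order the colors of $\chi_1$ so that those in $[C]$ precede those in $I$. Let $J$ be a certificate for $\chi_1$ and this order. It depends only on the conditioned values, so the values of $h$ on $I$ are still independent and uniform.

Let $\phi_2$ be the identity on $[C]$ and equal to $h$ on $I$. Then $\phi_2\circ\chi_1=h\circ\chi$. Suppose that $h$ is injective on $I$ and that $h(I)\cap J=\emptyset$.

- A color in $J\cap[C]$ is protected by $\phi_2$, because no other color is mapped to it.
- A color in $J\cap I$ is protected by $\phi_2$, because all later colors lie in $I$.

So $\mathrm{WL}^\ell(h\circ\chi)$ detects $z$. The supposition fails with probability at most

$$\frac{\binom{|I|}{2}+|I||J|}{C}\le\frac{3K^{2\ell}}{2C}.\qquad\blacksquare$$

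### A.2 Proof of Theorem 3.1

Work on the disjoint union of the $T$-pair, with $N=2n$ and weights $z=\pm1$ as above. Let $E_t$ be the event that $\mathrm{WL}^{T-t}(\psi_t)$ detects $z$.

Lemma A.3, applied to the initial coloring, shows that $E_0$ fails with probability at most $3K^{2T}/(2C)$. For $t\ge1$, fix $h_0,\dots,h_{t-1}$ such that $E_{t-1}$ holds. Apply the lemma to $\chi=\mathrm{WL}(\psi_{t-1})$ with $\ell=T-t$. It shows that $E_t$ fails with conditional probability at most $3K^{2(T-t)}/(2C)$. Since $K\ge2$,

$$\Pr[E_T\text{ fails}]\le\frac{3}{2C}\sum_{\ell=0}^TK^{2\ell}\le\frac{2K^{2T}}{C}\le p_f.$$

The event $E_T$ says that $\psi_T$ distinguishes the graphs. The bandwidth bound follows by taking $C$ to be the least admissible power of two. The argument made no assumption on the initial coloring. ∎

### A.3 Higher-Order Tests

Folklore $k$-WL colors $k$-tuples of nodes. A new color consists of the old color and a multiset of $k$-tuples of old colors. In Lemma A.2, regard such a type as an integer function on $A\sqcup A^k$, with $A$ first and $A^k$ ordered lexicographically.

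If $\phi$ protects every entry of a tuple, then its coordinatewise extension protects the tuple. Indeed, a later tuple has a later entry at the first position where the two differ. Each inductive step therefore multiplies the certificate size by at most $k\log(2n^k)$. Lemma A.3 and Section A.2 apply with this number in place of $K$.

## Appendix B: Proof of Theorem 3.3

**Construction.** By (F1), we may assume $T\le n$. Let $h_0,h_1,\dots$ be independent random functions into $[2^B]$. Starting from a constant coloring $\psi_0$, the network computes

$$\psi_{t+1}(v)=\big(\psi_t(v),\{\!\{h_t(\psi_t(u)):u\in N(v)\}\!\}\big).$$

Thus $\psi_{t+1}$ refines both $\psi_t$ and $\mathrm{WL}(h_t\circ\psi_t)$. Put

$$K=\lfloor\log n\rfloor,\qquad b=\left\lfloor\frac{B}{8\log K}\right\rfloor\ge1,\qquad j=\left\lceil\frac{4\log(n^3/p_f)}{B}\right\rceil.$$

Write $T=b_1+\dots+b_q$ with $q=\lceil T/b\rceil$ and $1\le b_i\le b$. The network runs $q$ phases, and phase $i$ has $b_i+j$ layers. Its depth is $T+qj$, which is the stated bound because $B\le\log n$.

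**Progress in one layer.** Fix nodes $u,v$ separated by $\chi^{(T)}$. Let $\ell_t$ be the least $\ell$ such that $\mathrm{WL}^\ell(\psi_t)$ separates them. By (F1), $\ell_{t+1}\le\ell_t$. Call layer $t+1$ a *stall* if $\ell_{t+1}=\ell_t\ge1$.

Condition on $h_0,\dots,h_{t-1}$, and suppose that $1\le\ell_t\le b$. By Lemma A.3, the coloring $\mathrm{WL}^{\ell_t}(h_t\circ\psi_t)$ separates $u$ and $v$, except with probability at most

$$\tfrac32K^{2b}2^{-B}\le\tfrac32\,2^{-3B/4}\le2^{-B/2}.$$

If it separates them, then so does $\mathrm{WL}^{\ell_t-1}(\psi_{t+1})$, by (F1). Hence the conditional probability of a stall is at most $2^{-B/2}$.

**Progress in one phase.** Suppose that the states at the start of phase $i$ refine $\chi^{(b_1+\dots+b_{i-1})}$. A pair separated by $\chi^{(b_1+\dots+b_i)}$ then starts the phase with $\ell_t\le b_i$. If it is not separated at the end, at least $j+1$ layers of the phase were stalls. Since $b\le B/8$ and $B\ge8$, a union bound over the positions of these stalls gives probability at most

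$$2^{b+j}\,2^{-B(j+1)/2}\le2^{-Bj/4}\le p_f/n^3.$$

There are at most $n^2$ pairs and at most $n$ phases. With probability at least $1-p_f$, every phase succeeds, and the final states refine $\chi^{(T)}$. ∎

## Appendix C: Proof of Theorem 3.4

We may assume $d\le T\log n$, since otherwise there is nothing to prove. Let $\rho$ denote the random parameters of the network.

**Construction.** Put $Q=\lfloor n^{\gamma/3}\rfloor$ and $m=2T+d$. For $x\in[Q]^{T-1}$, the *arm* of $x$ is the path

$$v_{T-1},\dots,v_1,u_1,\dots,u_m,$$

with leaves attached so that each $v_i$ has degree $x_i+2$. An instance consists of $Q+1$ arms whose nodes $u_m$ are joined to a common hub. It is a tree with $O(TQ^2)=o(n)$ nodes.

**Analysis of WL colors.** For $i\in[T-1]$, the node $v_i$ is at distance $T-1$ from $u_{T-i}$. The radius-$T$ ball around $u_{T-i}$ avoids the hub. It determines $x_1,\dots,x_i$, and it is determined by them. By (F3), the nodes $u_{T-i}$ of two arms have the same color $\chi^{(T)}$ exactly when the two strings agree in their first $i$ entries.

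**Lower bound.** Let $\mu$ be the sequence of $d$ messages sent by $v_1$ in the arm of $x$. It has $dB$ bits. The hub is at distance greater than $d$ from $v_1,u_1,\dots,u_{T-1}$. Therefore $\mu$ depends only on $x$ and $\rho$. Moreover, the final state of $u_{T-i}$ is a function $F_i(\mu,\rho)$, obtained by running the network on the path $u_1,u_2,\dots$ with $\mu$ as input.

Given $\rho$, $\mu$ and $x_{<i}=(x_1,\dots,x_{i-1})$, we estimate $x_i$ as follows. For each $a\in[Q]$, compute the final state of $u_{T-i}$ in the arm of $(x_{<i},a,1,\dots,1)$. Output an $a$ for which this state equals $F_i(\mu,\rho)$, if there is one. The estimate is correct whenever the network succeeds on the instance formed by these $Q$ arms and the arm of $x$. For each fixed $x$, this has probability at least $2/3$.

Now let $x$ be uniform and independent of $\rho$. Fano's inequality gives $H(x_i\mid x_{<i},\mu,\rho)\le1+\frac13\log Q$. By the chain rule,

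$$(T-1)\log Q=H(x\mid\rho)\le H(\mu\mid\rho)+H(x\mid\mu,\rho)\le dB+(T-1)\Big(1+\tfrac13\log Q\Big).$$

Thus $dB\ge(T-1)\big(\frac23\log Q-1\big)=\Omega(T\log n)$. ∎

## Appendix D: Circuit Graphs and Proofs of Theorems 4.2 and 4.3

### D.1 Circuit Graphs

Fix an integer $L\ge1$. A **gate** with $D$ inputs is a pair of disjoint nonempty sets $X^0,X^1\subseteq\{0,\dots,L\}^D$ of equal size, such that the points of $X=X^0\cup X^1$ have average $(L/2,\dots,L/2)$. The *copy gate* has $D=1$, $X^0=\{0\}$ and $X^1=\{L\}$.

A **circuit of length $g$** has wires on levels $0,2,\dots,2g$ and gates on the odd levels between them. A gate reads $D$ distinct wires on the preceding level and produces one wire on the following level. Level $0$ has a single wire, the *source*. Every other wire is produced by exactly one gate. Level $2g$ has exactly two wires $e$ and $f$, the *terminals*.

**Construction.** We turn a circuit into two graphs $G$ and $H$ on the same node set.

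*Step One: Blocks.* A *block* is a set of $L$ nodes. Each wire $a$ has two blocks $a^0,a^1$, and each gate has a block $\langle x\rangle$ for every $x\in X$. The blocks of one wire or one gate together form a *cell*.

Suppose that a gate reads $a_1,\dots,a_D$ and produces $o$. Join $\langle x\rangle$ to $a_i^1$ by an $x_i$-regular bipartite graph, and to $a_i^0$ by an $(L-x_i)$-regular bipartite graph. If $x\in X^b$, join $\langle x\rangle$ to $o^b$ by a perfect matching.

*Step Two: Terminals.* For $b\in\{0,1\}$, add a perfect matching from $e^b$ to $f^b$ in $G$, and from $e^b$ to $f^{1-b}$ in $H$.

At this point the cells form an equitable partition. A gate node has $L$ neighbors in each input wire and one in the output wire. A wire node has $|X|/2$ neighbors in the gate producing it. By the condition on the average, it has $L|X|/2$ neighbors in a gate reading it. A terminal node also has one neighbor in the other terminal.

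*Step Three: Degrees.* Let $S\ge2$ bound the number of nodes on every level, so that all current degrees are at most $2S$. Attach pendant nodes to obtain the following degrees.

- The two source blocks get degrees $2S+1$ and $2S+2$.
- The $i$-th cell on level $\lambda$, for $0<\lambda<2g$, gets degree $(3+(\lambda\bmod3))S+i$.
- The terminals $e$ and $f$ get degrees $6S+1$ and $6S+2$.

Pendant nodes belong to no cell or level. Distinct cells adjacent to a common cell have different degrees, and the terminal degrees occur nowhere else. Each graph has at most $8(2g+1)S^2$ nodes.

**Propagation.** Fix an MPGNN with any bandwidth, and run it on $G$. After its last layer, extend it by layers that leave the states unchanged. Two nodes *agree through time $t$* if their states are equal at times $0,\dots,t$. A level is *quiet through time $t$* if, in each of its cells, all nodes agree through time $t$.

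Nodes in one block always agree. This is because the blocks, together with the set of pendant nodes of each block, form an equitable partition.

**Lemma D.1.** *Let $\Pi$ be a partition of the nodes on levels greater than $\lambda$ that refines the cells and is equitable in the subgraph induced by these nodes. Suppose that, in each of the layers $1,\dots,t+1$, nodes in the same part on level $\lambda+1$ receive the same aggregate from level $\lambda$. Then, for every $j\ge1$, nodes in the same part on level $\lambda+j$ agree through time $t+j$.*

*Proof.* We show by induction on $\tau$ that such nodes agree through time $\tau$ whenever $\tau\le t+j$. The case $\tau=0$ is clear.

Let $1\le\tau\le t+j$, and let $u,v$ lie in one part on level $\lambda+j$. They agree through time $\tau-1$. Their messages in layer $\tau$ come from three kinds of neighbors.

- *Pendant nodes.* The nodes $u$ and $v$ have equally many. The state of a pendant node depends only on earlier states of its parent, so these neighbors contribute equally.
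- *Levels $\lambda+j'$ with $j'\ge\max\{1,j-1\}$.* Since $\tau-1\le t+j'$, each part there has a common state at time $\tau-1$. These neighbors contribute equally because $\Pi$ is equitable.
- *Level $\lambda$.* This occurs only for $j=1$. Then $\tau\le t+1$, and the hypothesis applies.

Hence $u$ and $v$ receive the same aggregate and have the same state at time $\tau$. ∎

**Lemma D.2.** *(a) If level $\lambda$ is quiet through time $t$, then level $\lambda+j$ is quiet through time $t+j$.*

*(b) If level $2g$ is quiet through time $t$, then every node has the same state in $G$ and in $H$ at times $0,\dots,t+1$.*

*Proof.* For (a), apply Lemma D.1 with the cells as parts. For (b), use induction on time. The graphs differ only in which block of the other terminal a terminal node hears from. In layers $1,\dots,t+1$, both blocks send the same message. ∎

**Analysis of WL colors.**

**Lemma D.3.** *The WL test distinguishes $G$ and $H$ in $2g+2$ steps.*

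*Proof.* We first show that, in $G$, distinct blocks of a cell on level $\lambda$ have distinct colors $\chi^{(\lambda+1)}$. For $\lambda=0$, their degrees differ.

Let $\lambda\ge1$. The color $\chi^{(\lambda)}$ determines the degree. Among the neighbors of a given cell on level $\lambda$, it therefore determines the cell. On level $\lambda-1$ it also determines the block, by induction. Hence the color $\chi^{(\lambda+1)}$ of a node in $\langle x\rangle$ determines each $x_i$, as its number of neighbors in $a_i^1$. Likewise, the color of a node in $o^b$ determines the blocks of its neighbors in the producing gate, and so determines $b$.

The WL test is itself an MPGNN with unbounded messages, and level $0$ is quiet through time $0$. By Lemma D.2, every node has the same color $\chi^{(2g+1)}$ in $G$ and in $H$. By the claim above and the uniqueness of the terminal degrees, $e^0$ and $f^0$ are entire classes of this coloring. They are joined by edges in $G$ but not in $H$. Thus some color $\chi^{(2g+2)}$ occurs in $G$ and not in $H$. ∎

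**Chains of stages.** A *stage* of length $\ell$ is a piece of a circuit that runs from a single wire on some level $\lambda$ to a single wire on level $\lambda+2\ell$. Its first gate level consists of at least two copy gates. It has **delay $k$** for a class of networks if the following holds in every circuit containing it, for every network in the class: whenever level $\lambda$ is quiet through time $t$, level $\lambda+2\ell$ is quiet through time $t+2\ell+k$.

For the rest of this appendix, put $K=\lfloor\frac\gamma5\log n\rfloor$.

**Lemma D.4.** *Suppose that a stage of length $\ell$ has at most $2^{2K}$ nodes per level and has delay $k$ for a class of networks. Let $T\le n^{1-\gamma}$, and suppose that $q=\lfloor(\lfloor T/2\rfloor-2)/\ell\rfloor\ge1$. Then there is a $T$-pair such that every network in the class that distinguishes it has depth $d\ge T-1+qk$.*

*Proof.* Put $g=\lfloor T/2\rfloor-1$. Concatenate $q$ copies of the stage, extend the circuit to length $g-1$ by single copy gates, and produce the terminals by two further copy gates.

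The graphs have at most $8T\,2^{4K}\le8n^{1-\gamma/5}\le n$ nodes. Since $2g+2\le T$, they form a $T$-pair by Lemma D.3.

Level $0$ is quiet through time $0$. By the delay property and Lemma D.2(a), level $2g$ is quiet through time $2g+qk$. Lemma D.2(b) now gives $d\ge2g+qk+2\ge T-1+qk$. ∎

For both stages below, these graphs are connected. Every node has a path to the source, and the nodes of each source block are connected through a copy gate. The two source blocks are connected to each other because some node on level $3$ is adjacent to both a $0$-block and a $1$-block.

### D.2 Proof of Theorem 4.2

**Construction.** Take $L=1$, so that blocks are single nodes. We use two further gates.

- The *comparator* has $X^0=\{(1,0)\}$ and $X^1=\{(0,1)\}$.
- The *AND gate* has $K$ inputs, and $X^b$ consists of the vectors in $\{0,1\}^K$ of parity $b$.

Put

$$\kappa=\log K,\qquad k=2\lceil\kappa/B\rceil,\qquad M=2^{2kB}+1,\qquad\beta=\lceil4kB/\kappa\rceil.$$

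Then $M\le\binom M2\le2^{4kB}\le K^\beta$.

The stage first copies its input to wires $a_1,\dots,a_M$. It then applies $K^\beta$ comparators, so that every pair of these wires is read by at least one comparator. Finally, it combines the outputs by a complete $K$-ary tree of AND gates of height $\beta$. Its length is $\ell=\beta+2$.

**Analysis of the delay.** We show that the stage has delay $k$ for bandwidth $B$. Suppose that its input level $\lambda$ is quiet through time $t$. By Lemma D.2(a), level $\lambda+2$ is quiet through time $t'=t+2$. So for every $i$, the nodes $a_i^0$ and $a_i^1$ send equal messages in layers $1,\dots,t'+1$.

In the next $k$ layers, the messages of the ordered pair $(a_i^0,a_i^1)$ form a string of $2kB$ bits. Since $M>2^{2kB}$, two indices $i\ne j$ have the same string. Choose a comparator that reads $a_i$ and $a_j$. One of its nodes is adjacent to $a_i^1,a_j^0$, and the other to $a_i^0,a_j^1$. These two nodes receive the same multiset from level $\lambda+2$ in each of the layers $1,\dots,t'+k+1$.

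Consider the path in the circuit from this comparator to the output of the stage. Define an involution $\sigma$ of the nodes on levels $\lambda+3,\dots,\lambda+2\ell$ as follows.

- It swaps the two nodes of the comparator, and the two nodes of every wire on the path.
- In each AND gate on the path, it flips the coordinate of the input wire that lies on the path.
- It fixes all other nodes.

Flipping one coordinate changes the parity, so $\sigma$ is an automorphism of the subgraph induced by these levels.

Let $\Pi$ consist of the orbits of $\sigma$ and the cells on all later levels. The output wire of the stage is both an orbit and a cell, so $\Pi$ is equitable. Its only non-singleton part on level $\lambda+3$ is the chosen comparator. Apply Lemma D.1 at level $\lambda+2$, with $t'+k$ in place of $t$. It shows that the output level is quiet through time $t'+k+2\ell-2=t+2\ell+k$.

**Analysis of graph parameters.** We have $\kappa=(1-o(1))\log\log n$. For a small enough $c$, the hypothesis therefore gives $B\le K/16$ and $B\le T\kappa/40$. Since $2\kappa\le kB\le2\kappa+2B$,

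$$K^\beta\le K\,2^{4kB}\le K^9\,2^{8B}\le2^K.$$

Each level has at most $K^\beta$ cells of at most $2^K$ nodes, and hence at most $2^{2K}$ nodes. The length satisfies both

$$\ell\le11+8B/\kappa\le T/3\qquad\text{and}\qquad\ell\le6kB/\kappa.$$

**Lower bound.** Since $\lfloor T/2\rfloor-2\ge T/3\ge\ell$, Lemma D.4 applies with $q\ge\max\{1,T/(6\ell)\}$. Consequently $qk\ge\max\{2,\,T\kappa/(36B)\}$, and

$$d\ge T-1+qk\ge T+\frac{qk}{2}\ge T+\frac{T\kappa}{72B}.\qquad\blacksquare$$

### D.3 Proof of Theorem 4.3

Call an integer matrix *small* if all its entries have absolute value less than $2^p$.

**Lemma D.5.** *Let $r,p\ge1$ and $L=2^{14pr}$. There is a gate with $2r+1$ inputs and $4\le|X|\le2L^{2r}$ such that, for every small matrix $R$ with $r$ rows and $2r+1$ columns,*

$$\{\!\{Rx:x\in X^0\}\!\}=\{\!\{Rx:x\in X^1\}\!\}.$$

*Proof.* Put $\nu=pr^2$ and $Y=\{0,\dots,L-1\}^{2r}$. There are at most $2^{2(p+1)r^2}\le2^{4\nu}$ small matrices $R'$ with $r$ rows and $2r$ columns. Each maps $Y$ to at most $(4r2^pL)^r\le2^{4\nu}L^r$ points.

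The *profile* of a subset of $Y$ records how many of its elements lie in each fiber of each such matrix. Each count needs at most $2r\log L+1=28\nu+1\le2^{5\nu}$ bits. A profile is therefore described by at most

$$2^{13\nu}L^r<2^{14\nu}L^r=|Y|$$

bits. So two distinct subsets of $Y$ have the same profile, and in particular the same size. Removing their intersection leaves disjoint nonempty sets $Y^0,Y^1$ with the same profile.

Put

$$X^b=\{(0,y):y\in Y^b\}\ \cup\ \{(L,\,L\mathbf 1-y):y\in Y^b\}.$$

These two sets are disjoint and have equal size. Each is invariant under $x\mapsto L\mathbf 1-x$, which gives the required average. Let $R'$ be $R$ without its first column. The images of the points of $X^b$ are $R'y$ and $LR\mathbf 1-R'y$ for $y\in Y^b$. Their multiset does not depend on $b$. ∎

**Construction.** Choose $c$ so that $w^2p\le K/22$. Put

$$k=\left\lfloor\sqrt{\frac{K}{22w^2p}}\right\rfloor\ge1,\qquad r=kw.$$

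The stage copies its input to $2r+1$ wires $a_i$ and feeds them to the gate of Lemma D.5. It has length $2$. Each level has at most $2L^{2r+1}\le2^{43pr^2}\le2^{2K}$ nodes.

**Analysis of the delay.** Suppose that the input level $\lambda$ is quiet through time $t$. Then level $\lambda+2$ is quiet through time $t'=t+2$. In a given layer, let $\mu_i^b$ be the common message of the block $a_i^b$. A node of $\langle x\rangle$ receives $(2r+1)L$ messages from level $\lambda+2$, with sum

$$L\sum_i\mu_i^0+\sum_ix_i(\mu_i^1-\mu_i^0).$$

The first term does not depend on $x$. The second vanishes in layers $1,\dots,t'+1$. Its values in the next $k$ layers together form a vector $Rx$, where $R$ is a small matrix with $kw=r$ rows.

Let $\Pi$ group the blocks of the gate by the value of $Rx$, and let its parts on later levels be the cells. By Lemma D.5, each group contains equally many blocks from $X^0$ and from $X^1$. So $\Pi$ is equitable. By Lemma D.1, the output level is quiet through time $t'+k+2=t+4+k$. The stage therefore has delay $k$ for sum-MPGNNs of width $w$ and precision $p$.

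**Lower bound.** For $T\ge8$, Lemma D.4 applies with $q=\lfloor T/4\rfloor-1\ge T/12$. It gives

$$d\ge qk=\Omega\left(T\sqrt{\frac{\log n}{w^2p}}\right).\qquad\blacksquare$$

## Appendix E: Proofs of Theorems 4.1 and 3.2

### E.1 A Family of Trees

Let $T\ge2$. A *broom of type $a\ge1$* at a node is a path of $T-1$ edges leaving that node, with $a$ leaves attached to its far end. Consider trees in which a hub is adjacent to a fixed number of *roots*, and each root carries the same fixed number of brooms. Only the types of the brooms vary.

The leaves of a broom are at distance $T$ from its root. They are farther than $T$ from every other node outside that broom. By (F3), the following statements hold across all these trees.

- The color $\chi^{(T)}$ of the hub is fixed. That of any other non-root node depends only on the type of its broom and its position in the broom.
- All roots have the same color $\chi^{(T-1)}$.
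- The color $\chi^{(T)}$ of a root determines the multiset of types of its brooms.

Call two such trees *balanced* if they contain equally many brooms of each type. Their non-root nodes then have the same multiset of colors $\chi^{(T)}$. So $T$ steps distinguish them whenever some multiset of types occurs at a root of one tree and at no root of the other.

Fix a depth-$T$ network. By (F2), the message that a broom sends to its root in the last layer depends only on its type $a$. Call this message $\mu_a$. The final state of a root is a function of the multiset of the messages $\mu_a$ of its brooms. In balanced trees, the non-root nodes have the same multiset of final states.

### E.2 Proof of Theorem 4.1

For $T\ge100$, apply Theorem 4.2 with $B=\lfloor c\min\{T\log\log n,\log n\}\rfloor$. No network of depth $T$ and bandwidth at most $B$ distinguishes the resulting pair.

For $2\le T<100$, it suffices to prove $B=\Omega(\log\log n)$. Put $M=\lfloor\frac\gamma2\log n/\log\log n\rfloor$. Let $G$ have a root for each even permutation $\pi$ of $[M]$, and let $H$ have a root for each odd permutation. The root $\pi$ carries $\pi(a)$ brooms of type $a$ for each $a\in[M]$.

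The trees have $O(M!\,M^3)=o(n)$ nodes. They are balanced, because composing with a transposition that fixes $a$ changes the parity of $\pi$ and preserves $\pi(a)$. Hence they form a $T$-pair.

If $2^B<M$, then $\mu_a=\mu_b$ for some $a\ne b$. The bijection $\pi\mapsto\pi\circ(a\ b)$ then matches each root of $G$ to a root of $H$ with the same final state. So the network does not distinguish the trees. Therefore $B\ge\log M=\Omega(\log\log n)$. ∎

### E.3 Proof of Theorem 3.2

**Upper bound.** Theorem 3.1 gives the first term of the minimum. For the second, run hashed refinement with $C=4n^4$. The probability of any collision in the $T$ layers is at most $T(2n)^2/C\le1/n\le p_f$.

**Lower bound.** In view of Theorem 4.1, it remains to show that $B\ge\frac12\log(1/p_f)-1$. This holds if $2^B+1>\sqrt n$, because $p_f\ge1/n$.

Otherwise, for $1\le a<b\le2^B+1$, take two trees with two roots each. In $G_{ab}$, one root carries two brooms of type $a$ and the other carries two of type $b$. In $H_{ab}$, each root carries one broom of each type. These balanced trees have $O(T+\sqrt n)=o(n)$ nodes and form a $T$-pair.

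For every choice of parameters, $\mu_a=\mu_b$ for some $a<b$, and the network fails on $(G_{ab},H_{ab})$. There are at most $4^B$ such pairs. So one of them has failure probability at least $4^{-B}$, which gives $B\ge\frac12\log(1/p_f)$. ∎
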